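\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sech}{sech}
\newcommand{\e}{\varepsilon}
\newcommand{\bt}{{\bm\theta}}
\newcommand{\bR}{\mathbb R}
\newcommand{\bZ}{\mathbb Z}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\cO}{\mathcal O}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cF}{\mathcal F}
\newcommand{\Gm}{G_{\max}}

\title{How Many Layers Should Be Added at a Time?\\
Depth Schedules from the Optimal Control Viewpoint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shallow-to-deep training alternates between optimizing a residual network and refining its time mesh. We ask whether the number of layers added at each refinement affects the limit. It does when the optimal continuous-depth control switches between separated maximizers of the Hamiltonian, which happens for an open set of data in a $\tanh$ network. If $q$ layers are added each time and weights are copied from the nearest layer, the loss cannot converge to the optimal value unless every switch lies at a multiple of $1/(2q)$ of the horizon. This holds for every initialization and any number of iterations between refinements, for the Extended Method of Successive Approximations as well as for gradient descent. More generally, a schedule fixed in advance can recover the optimal weights in the Skorokhod sense for only countably many positions of the switches. In contrast, choosing each increment in $\{1,\dots,Q\}$ so as to minimize the loss gives local convergence, with a loss error $O(1/L)$ at depth $L$. For $r$ switches, this last result excludes a set of positions of measure $O(r^2/Q)$.
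\end{abstract}

\section{Introduction}

\subsection{Context}
A residual network with $L$ layers is an Euler scheme for a controlled differential equation, and its training is the discretization of an optimal control problem \cite{E17,HR18,LCTE18}. This suggests starting with few layers and refining the mesh during the optimization. Aghili and Mula \cite{AM20} developed this idea for the Extended Method of Successive Approximations (E-MSA) of \cite{LCTE18}. Their analysis prescribes tolerances which are hard to compute. Their implementation therefore follows a depth schedule, for instance ten more layers every fifty iterations.

One expects the schedule to influence only the cost. The mesh size tends to zero in any case, and adding ten layers to a network of depth $L$ changes the loss by $O(1/L)$. However, these perturbations are not summable, and the optimizer may be unable to undo them. This leads to the following question:
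\begin{quote}
\emph{Does the limit of shallow-to-deep training depend on how many layers are added at a time, and if so, how should this number be chosen?}
\end{quote}

\subsection{Contribution of the present work}
The Hamiltonian of a neural network is not concave in the weights, so the optimal control may switch from one maximizer to a distant one. Near such a switch each layer stays close to the maximizer that it currently follows. The switch is then moved only by the rounding that occurs when the mesh changes. On the horizon $[0,1]$, adding $q$ layers and copying from the nearest layer moves a switch located at $s$ by
\[
\frac{\operatorname{round}(qs)-qs}{L+q}.
\]
For fixed $q$ this drives it to the nearest multiple of $1/q$, whatever the data. But the sign of the displacement depends on $q$, so the choice of $q$ can also be used to steer it. We turn these observations into the following results.
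\begin{enumerate}
\item \textbf{Schedules fixed in advance fail.}
\begin{itemize}
\item With bounded increments, training can converge to the optimum only if the rounding errors at each switch average to zero, apart from finitely many exceptional positions (Theorem~\ref{th:balance}). For ten layers at a time, a single switch outside $\frac1{20}\bZ$ forces a gap in the loss. The gap is uniform over initializations, initial depths and numbers of iterations (Corollary~\ref{cor:gap}).
\item An arbitrary schedule can reach only countably many switching times (Theorem~\ref{th:any}). Averaging the weights instead of copying them meets a similar obstruction (Proposition~\ref{prop:average}).
\end{itemize}
\item \textbf{Greedy increments succeed.} Try $1,\dots,Q$ additional layers and keep the network with the smallest loss. With the same optimizer, uniform meshes and copying rule, this converges locally at the order of the Euler scheme (Theorem~\ref{th:greedy}). For most positions of $r$ switches, $Q$ of order $r^2$ is enough (Proposition~\ref{prop:measure}).
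\item \textbf{Both phenomena occur for $\tanh$ networks.} All our assumptions hold on an open set of data for the dynamics and constraints used in \cite{AM20}, at width one (Proposition~\ref{prop:example}).
\end{enumerate}

\subsection{Potential impact, limitations and extensions}
The results show that the consistency of one refinement does not imply the consistency of a training procedure built on it, even if the network is trained for very long at each depth. Their scope is limited as follows.
\begin{itemize}
\item They concern depths tending to infinity. They do not contradict the experiments of \cite{AM20}, which stop at $32$ layers.
\item The convergence theorem is local, although its neighborhood does not shrink with the depth. For unbounded increments, the negative result concerns convergence of the weights, and not of the loss.
\item Our example has a short horizon. We do not know how frequent switches are in large networks, and we do not treat stochastic gradients.
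\end{itemize}

\subsection{Outline of the paper}
Sections~\ref{sec:setting} and~\ref{sec:algo} describe the control problem and the algorithm. Section~\ref{sec:pin} shows that layers cannot cross from one maximizer to another. Sections~\ref{sec:neg} and~\ref{sec:pos} contain the negative and the positive results. Section~\ref{sec:guide} discusses the choice of $Q$, Section~\ref{sec:ex} gives the example, and Section~\ref{sec:concl} concludes.

\section{Optimal control setting}\label{sec:setting}

\subsection{The sampled problem and its residual networks}
We are given samples $(x^\nu,y^\nu)_{\nu=1}^N$, a set of weights $\Theta$, dynamics $f:\bR^n\times\Theta\to\bR^n$, a terminal loss $\Phi$ and a regularizer $R$. We take the horizon to be $1$, since a horizon $T$ can be absorbed in $f$ and $R$. We always assume:
\begin{itemize}
\item[(A1)] $\Theta$ is a compact convex subset of a Euclidean space. The functions $f$, $\Phi(\cdot,y)$ and $R$ are $C^2$, and $|f(u,\theta)|\le C(1+|u|)$.
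\end{itemize}
We stack the samples in $\bR^{nN}$, with the inner product $\langle u,p\rangle=\frac1N\sum_\nu u^\nu\cdot p^\nu$. Put $x=(x^\nu)_\nu$, $F(u,\theta)=(f(u^\nu,\theta))_\nu$ and $\Psi(u)=\frac1N\sum_\nu\Phi(u^\nu,y^\nu)$. For $w=(u,p)$, the Hamiltonian and its vector field are
\[
H(w,\theta)=\langle p,F(u,\theta)\rangle-R(\theta),\qquad X(w,\theta)=(\nabla_pH,-\nabla_uH).
\]
A control is a measurable map $\bt:[0,1]\to\Theta$. Its state, co-state and cost are given by
\[
\dot w=X(w,\bt(t)),\quad u(0)=x,\quad p(1)=-\nabla\Psi(u(1)),\qquad
\cJ(\bt)=\Psi(u(1))+\int_0^1R(\bt(t))\,dt .
\]
We write $J^*=\inf\cJ$. By Pontryagin's Maximum Principle, an optimal control maximizes $H(w(t),\cdot)$ for almost every $t$.

A \emph{network} of depth $L$ is a list $\bt=(\theta_0,\dots,\theta_{L-1})\in\Theta^L$. Layer $\ell$ has \emph{position} $\ell/L$ and \emph{cell} $[\ell/L,(\ell+1)/L)$, and we identify $\bt$ with the control equal to $\theta_\ell$ on this cell. With $h_\ell=1/L$ and $w_\ell=(u_\ell,p_{\ell+1})$, forward and backward propagation read
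\begin{equation}\label{eq:net}
\begin{aligned}
u_{\ell+1}&=u_\ell+h_\ell F(u_\ell,\theta_\ell),& u_0&=x,\\
p_\ell&=p_{\ell+1}+h_\ell\nabla_uH(w_\ell,\theta_\ell),& p_L&=-\nabla\Psi(u_L),
\end{aligned}
\end{equation}
and the loss is $J(\bt)=\Psi(u_L)+\sum_\ell h_\ell R(\theta_\ell)$.

By (A1), all states and co-states lie in the interior of a fixed closed ball, to which we restrict $w$. The letters $c,C$ denote positive constants which may depend on the problem and on the parameters of the algorithm, but not on the network or its depth. For any control $\bt^*$ with trajectory $w^*$, Gr\"onwall's inequality gives
\begin{equation}\label{eq:gronwall}
|J(\bt)-\cJ(\bt)|\le\frac CL,\qquad
|J(\bt)-\cJ(\bt^*)|+\max_\ell|w_\ell-w^*(\ell/L)|\le C\Big(\|\bt-\bt^*\|_1+\frac1L\Big),
\end{equation}
where $\|\cdot\|_1$ is the norm of $L^1(0,1)$.

\subsection{Optimal controls with switches}
We fix a control $\bt^*$, with trajectory $w^*$, which satisfies the Maximum Principle with $r\ge0$ switches in the following sense.
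\begin{itemize}
\item[(A2)] There are times $0=\tau_0<\tau_1<\dots<\tau_{r+1}=1$, constants $\sigma,d_0>0$ and, for $0\le i\le r$, Lipschitz maps $\vartheta_i$ from a neighborhood of $\Gamma_i=w^*([\tau_i,\tau_{i+1}])$ to $\Theta$. With $\theta_i^*(t)=\vartheta_i(w^*(t))$, they satisfy:
\begin{itemize}
\item[(a)] $\bt^*=\theta_i^*$ on $[\tau_i,\tau_{i+1})$, and the maximizers of $H(w^*(t),\cdot)$ are exactly the points $\theta^*_i(t)$ for which $t\in[\tau_i,\tau_{i+1}]$;
\item[(b)] $X(w^*(\tau_i),\theta^*_{i-1}(\tau_i))\ne X(w^*(\tau_i),\theta^*_i(\tau_i))$ for $1\le i\le r$;
\item[(c)] $\nabla_\theta H(w,\theta)\cdot(\vartheta_i(w)-\theta)\ge\sigma|\vartheta_i(w)-\theta|^2$ for all $w$ in the domain of $\vartheta_i$ and all $\theta\in\Theta$ with $|\theta-\vartheta_i(w)|\le d_0$.
\end{itemize}
\end{itemize}
Condition (c) says that the maxima are nondegenerate. It covers maxima with a negative definite Hessian, and vertices of a box at which all partial derivatives point strictly outwards. By (a), the two maximizers at a switch are separated by lower values of $H$. This distinguishes our switches from bang-bang switches of problems that are affine in the control.

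Some results require one or two further conditions.
\begin{itemize}
\item[(A3)] $\bt^*$ is optimal, and every minimizing sequence of $\cJ$ converges to it in $L^1$.
\item[(A4)] The shooting equations are nondegenerate. More precisely, let $z=(p^0,s_1,\dots,s_r)$ be near $z^*=(p^*(0),\tau_1,\dots,\tau_r)$, and put $s_0=0$, $s_{r+1}=1$. Let $w^z$ be the continuous solution of $\dot w=X(w,\vartheta_i(w))$ on each $[s_i,s_{i+1}]$ with $w(0)=(x,p^0)$. Set $\cH_i(w)=H(w,\vartheta_i(w))$ and
\[
\cF(z)=\Big(p^z(1)+\nabla\Psi(u^z(1)),\ \big((\cH_i-\cH_{i-1})(w^z(s_i))\big)_{1\le i\le r}\Big).
\]
Then $|z-z^*|\le C|\cF(z)|$ for $z$ near $z^*$.
\end{itemize}
Since $\cF(z^*)=0$, (A4) holds when $\cF$ has an invertible derivative at $z^*$.

A \emph{marking} of a network is a list of integers $0=m_0<m_1<\dots<m_{r+1}=L$, called nodes. Layer $\ell$ has \emph{type} $i$ if $m_i\le\ell<m_{i+1}$. For small $\e$, a network is \emph{$\e$-close} to $\bt^*$ if it has a marking such that, for every $i$,
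\[
|m_i/L-\tau_i|\le\e,\qquad |\theta_\ell-\theta_i^*(\ell/L)|\le\e\quad\text{for all layers $\ell$ of type } i .
\]
Networks whose depths tend to infinity converge to $\bt^*$ \emph{in the Skorokhod sense} if, for every $\e>0$, they are eventually $\e$-close. This is uniform convergence up to small shifts of the switches, and it implies convergence in $L^1$.

\subsection{Related works}
Growing residual networks by copying layers is studied in \cite{CMHTB18,DLLS20}, and the timing of growth is examined in \cite{DLLS20,WYCL19}. The closest result on the transfer of weights is due to Han et al.\ \cite{Han26}. They prove that one refinement by copying, with an integer growth factor, changes outputs and directional derivatives by $O(1/L)$. The adaptive methods of \cite{HHK26,KSB26} use error estimators to decide where to insert a layer. Both work with weights that are continuous in time, which excludes switches. To our knowledge, the cumulative effect of the increments on the limit has not been studied.

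The convergence proofs in \cite{LCTE18} and \cite[Section~6]{AM20} show that the size of the updates tends to zero. The theory of consistent approximations \cite{Po97} likewise gives stationarity of limits under refinement. In \cite{AM20} the conclusion is stated as convergence to $J^*$, but Section~\ref{sec:ex} shows that vanishing updates do not imply this.

Switches can be moved by other means, such as strong variations \cite{MP75} or trainable step sizes \cite{BCEOS19}. The derivative of the cost with respect to a switching time is classically the jump of the Hamiltonian (see, e.g., \cite{EWA06}), and Lemma~\ref{lem:refine} builds on this fact. Finally, the mechanism behind our negative results resembles the one found by LeVeque and Yee \cite{LY90} for conservation laws with stiff sources. There, projection on a grid followed by fast relaxation makes a discontinuity travel at a speed set by the grid.

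\section{Shallow-to-deep training}\label{sec:algo}

\subsection{Sweeps}
A \emph{sweep} computes \eqref{eq:net} and then replaces every $\theta_\ell$ by an element $\theta_\ell^+$ of a set $\cS(w_\ell,\theta_\ell)\subset\Theta$. For E-MSA with penalty $\rho>0$,
\[
\cS(w,\theta)=\argmax_{\xi\in\Theta}\Big(H(w,\xi)-\frac\rho2|X(w,\xi)-X(w,\theta)|^2\Big).
\]
We allow any $\cS$ with nonempty values and closed graph for which there are $\rho,K>0$ with the following property. For $\theta^+\in\cS(w,\theta)$, the gain $\Delta H=H(w,\theta^+)-H(w,\theta)$ satisfies
\begin{align}
\Delta H&\ge\frac\rho2|X(w,\theta^+)-X(w,\theta)|^2,\label{eq:S1}\\
K\,\Delta H&\ge\nabla_\theta H(w,\theta)\cdot(\xi-\theta)-K|\xi-\theta|^2\qquad\text{for all }\xi\in\Theta.\label{eq:S2}
\end{align}
For E-MSA, these follow by comparing $\theta^+$ with $\theta$ and with $\xi$.

Projected gradient descent is also included, since $\nabla_{\theta_\ell}J=-\frac1L\nabla_\theta H(w_\ell,\theta_\ell)$. With learning rate $\lambda L$, its update maximizes $\nabla_\theta H\cdot(\xi-\theta)-|\xi-\theta|^2/(2\lambda)$ over $\xi\in\Theta$. For small $\lambda$, this maximum lies between $|\theta^+-\theta|^2/(2\lambda)$ and $\Delta H$. Hence \eqref{eq:S1} and \eqref{eq:S2} hold, with $\rho$ proportional to $1/\lambda$.

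\subsection{Refinements}
The transfer of weights between meshes is not specified in \cite{AM20}. We use its piecewise constant collocation projector, which amounts to copying layers. Fix $\alpha\in[0,1)$. For a network $\bt$ of depth $L$ and an integer $q\ge1$, the network $P_q\bt$ has depth $L+q$ and weights
\[
(P_q\bt)_{\ell'}=\bt\Big(\frac{\ell'+\alpha}{L+q}\Big).
\]
The value $\alpha=1/2$ copies from the nearest layer. We call $\ell'$ a \emph{child} of the layer that it copies. In a sweep, the child of a layer is the layer with the same index. Iterating this relation defines descendants.

Layer $\ell'$ copies one of the first $m$ layers if and only if $\ell'+\alpha<m(L+q)/L$. The children of the first $m$ layers are therefore the first $m'$ layers, where
\begin{equation}\label{eq:node}
m'=m+\Big\lceil\frac{qm}L-\alpha\Big\rceil,\qquad
\frac{m'}{L+q}-\frac mL=\frac{v_q(m/L)}{L+q},\qquad
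v_q(s):=\lceil qs-\alpha\rceil-qs .
\end{equation}
Note that $|v_q|<1$. Every layer has at least one child, and at most two if $q\le L$. The positions of a layer and of its child differ by less than $1/L$.

\subsection{Runs}
A \emph{run} starts from any network $\bt^0$ and performs the following for $j=0,1,2,\dots$
\begin{enumerate}
\item Apply a finite, positive number of sweeps to the network $\bt^j$, of depth $L_j$. Call the result $\hat\bt^j$.
\item Choose an increment $q_j\ge1$ and set $\bt^{j+1}=P_{q_j}\hat\bt^j$.
\end{enumerate}
We call this stage $j$, and $(L_j)$ the \emph{schedule}. The number of sweeps may vary arbitrarily between stages. Limits \emph{along a run} refer to the sequence of all networks produced by sweeps and refinements.

\section{Pinning of the layers}\label{sec:pin}
Assume (A2) and define the gap $G_i(w,\theta)=\cH_i(w)-H(w,\theta)$, where $\cH_i(w)=H(w,\vartheta_i(w))$. Suppose that $e=|\theta-\vartheta_i(w)|\le d_0$, and let $\phi(s)=H(w,\theta+s(\vartheta_i(w)-\theta))$. Condition (c) gives $\phi'(s)\ge\sigma(1-s)e^2$ on $[0,1]$, so
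\begin{equation}\label{eq:gap}
\frac\sigma2e^2\le G_i(w,\theta)\le Ce .
\end{equation}

\begin{lemma}\label{lem:contract}
There are $c_0\in(0,1)$ and $d_1\in(0,d_0]$ such that, if $\operatorname{dist}(w,\Gamma_i)\le d_1$, $|\theta-\vartheta_i(w)|\le d_1$ and $\theta^+\in\cS(w,\theta)$, then
\[
|\theta^+-\vartheta_i(w)|\le d_0,\qquad G_i(w,\theta^+)\le(1-c_0)G_i(w,\theta).
\]
\end{lemma}

\begin{proof}
Let first $w\in\Gamma_i$ and $\theta=\vartheta_i(w)$. Any $\theta^+$ satisfying \eqref{eq:S1} is then a maximizer of $H(w,\cdot)$ with $X(w,\theta^+)=X(w,\theta)$. By (a) and (b), $\theta^+=\theta$. Since \eqref{eq:S1} is a closed condition, the first claim follows by compactness.

For the second, take $\xi=\theta+s(\vartheta_i(w)-\theta)$ in \eqref{eq:S2}, with $s=\min(1,\sigma/(2K))$. As $\phi'(0)\ge\sigma e^2$, we get $K\Delta H\ge s\phi'(0)/2$. Moreover $G_i(w,\theta)\le\phi'(0)+Ce^2\le C\phi'(0)$. Hence $\Delta H\ge c_0G_i(w,\theta)$.
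\end{proof}

Let $\kappa>0$ be the smallest jump $|\theta_i^*(\tau_i)-\theta_{i-1}^*(\tau_i)|$, with $\kappa=1$ if $r=0$. Fix $\eta>0$ such that $\sqrt{2\eta/\sigma}\le\min(d_1,\kappa)/4$. Given a small $\delta>0$, put $I_i=[\tau_i-\delta,\tau_{i+1}+\delta]$, and call a network \emph{near} if $1/L\le\delta$ and $\|\bt-\bt^*\|_1\le\delta$. A layer $\ell$ of a near network is \emph{$i$-trapped} if
\[
\ell/L\in I_i,\qquad|\theta_\ell-\vartheta_i(w_\ell)|\le d_0,\qquad G_i(w_\ell,\theta_\ell)\le\eta .
\]

\begin{lemma}\label{lem:trap}
There are $\kappa_0>0$ and $0<\delta<\frac14\min_i(\tau_{i+1}-\tau_i)$ such that the following holds for near networks.
\begin{itemize}
\item[(i)] If $\ell/L\in I_i$ and $|\theta_\ell-\theta_i^*(t)|\le\kappa_0$ for some $t$ in the cell of $\ell$, then $\ell$ is $i$-trapped.
\item[(ii)] Let $1\le i\le r$ and $|\ell/L-\tau_i|\le\delta$. If $\ell$ is $(i-1)$-trapped, then $|\theta_\ell-\theta_i^*|>\kappa_0$ on its cell. If it is $i$-trapped, then $|\theta_\ell-\theta_{i-1}^*|>\kappa_0$ on its cell.
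\item[(iii)] Consider a portion of a run which begins with a sweep and in which all networks are near. A descendant of an $i$-trapped layer of the first network is $i$-trapped, provided that its line of descent has stayed in $I_i$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{eq:gronwall}, $|w_\ell-w^*(t)|\le C\delta$ on the cell of $\ell$. In (i), we thus have $|\theta_\ell-\vartheta_i(w_\ell)|\le\kappa_0+C\delta$. The claim follows from \eqref{eq:gap} when $\kappa_0\le\kappa/2$ and $\delta$ are small. In (ii), \eqref{eq:gap} places $\theta_\ell$ within $\kappa/4+C\delta$ of one of the two maximizers at $\tau_i$. Its distance to the other arc is at least $3\kappa/4-C\delta>\kappa_0$.

For (iii), let $(w,\theta)$ belong to an $i$-trapped layer, and let $\theta^+$ be its update. Lemma~\ref{lem:contract} and \eqref{eq:gap} give $G_i(w,\theta^+)\le(1-c_0)\eta$ and $|\theta^+-\vartheta_i(w)|\le d_0/4$. At most one refinement occurs before the next sweep. Until then, the descendants have weight $\theta^+$ and a state and co-state $w'$ with $|w'-w|\le C\delta$. For small $\delta$, it follows that $G_i(w',\theta^+)\le\eta$ and $|\theta^+-\vartheta_i(w')|\le d_0$. We conclude by induction on the sweeps.
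\end{proof}

The constants $\kappa_0$ and $\delta$ are fixed from now on.

\section{Non-convergence for schedules fixed in advance}\label{sec:neg}

\subsection{Bounded increments}
Closeness to $\bt^*$ in $L^1$ does not make all layers trapped, and untrapped layers may behave arbitrarily. The next proof deals with them by counting the layers that the refinements carry across a switching time.

\begin{theorem}\label{th:balance}
Assume (A1) and (A2). Let $\cQ$ be a finite set of positive integers, and let $\tau=\tau_i$, $1\le i\le r$, satisfy $q\tau-\alpha\notin\bZ$ for all $q\in\cQ$. There is $c>0$ such that, along every run with increments in $\cQ$,
\begin{equation}\label{eq:balance}
\limsup\|\bt-\bt^*\|_1\ \ge\ c\,\limsup_{k\to\infty}\frac1{L_k}\Big|\sum_{j<k}v_{q_j}(\tau)\Big| .
\end{equation}
\end{theorem}

\begin{proof}
Put $B_k=\sum_{j<k}v_{q_j}(\tau)$, so that $|B_k-B_j|\le L_k-L_j$ for $j\le k$. In particular $|B_k|/L_k\le1$. Taking $c\le\delta$, we may assume that the left side of \eqref{eq:balance} is smaller than $\delta$. Let $\e\le\delta$ be any number larger than it.

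Choose $\gamma\in(0,\delta]$ such that $s\mapsto\lceil qs-\alpha\rceil$ is constant on $[\tau-2\gamma,\tau+2\gamma]$ for each $q\in\cQ$. From some stage $j_0$ on, all networks satisfy $\|\bt-\bt^*\|_1\le\e$ and $1/L\le\gamma$. Call $\ell-\tau L$ the \emph{offset} of layer $\ell$. By \eqref{eq:node}, a layer whose offset is at most $\gamma L$ in absolute value has exactly one child under $P_q$. The child has index $\ell+\lceil q\tau-\alpha\rceil$, so the offset changes by $v_q(\tau)$.

We claim that
\begin{equation}\label{eq:window}
|B_k-B_j|\le2+\frac{2\e}{\kappa_0}L_k\qquad\text{if } j_0\le j\le k\text{ and }L_k\le(1+\gamma/2)L_j .
\end{equation}
Suppose that $b=B_k-B_j>2$. At least $b-2$ layers of $\bt^j$ have their offset in $[-b,-1]$, and their cells lie in $(\tau_{i-1},\tau)$. By induction, each of them has a single descendant in every network up to $\bt^k$, with offset at most $2(L_k-L_j)\le\gamma L_j$ in absolute value. In $\bt^k$ this offset belongs to $[0,b-1]$, so the cell lies in $[\tau,\tau_{i+1})$.

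Take one of these layers. If it is not $(i-1)$-trapped in $\bt^j$, then $|\bt^j-\bt^*|>\kappa_0$ on its cell by Lemma~\ref{lem:trap}(i). If it is, then its descendant in $\bt^k$ is $(i-1)$-trapped by (iii), and $|\bt^k-\bt^*|>\kappa_0$ on the cell of the descendant by (ii). Distinct layers have distinct descendants, so
\[
\kappa_0(b-2)\le L_j\|\bt^j-\bt^*\|_1+L_k\|\bt^k-\bt^*\|_1\le2\e L_k .
\]
If $b<-2$, we start from the offsets in $[0,|b|-1]$ and exchange $i-1$ and $i$. This proves \eqref{eq:window}.

Finally, go backwards from $k$ to $j_0$, each time using the longest window allowed in \eqref{eq:window}. The increments are bounded. Hence, if $j_0$ is large enough, each window except the last divides the depth by at least $1+\gamma/4$. Summing gives $|B_k-B_{j_0}|\le C\log L_k+C\e L_k$, where $C$ depends only on $\gamma$ and $\kappa_0$. Thus $\limsup|B_k|/L_k\le C\e$.
\end{proof}

\begin{corollary}\label{cor:gap}
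Assume (A1)--(A3).
\begin{itemize}
\item[(i)] Let $q\ge1$, and suppose that $q\tau_i\notin\bZ\cup(\alpha+\bZ)$ for some $i$. There is $\e_*>0$ such that every run with constant increment $q$ satisfies
\[
\limsup J(\bt)\ge J^*+\e_* .
\]
\item[(ii)] Fix a schedule with increments at most $Q$. There is a set of at most $Q^2+Q+1$ points, depending only on the schedule and on $\alpha$, with the following property. If one of $\tau_1,\dots,\tau_r$ lies outside it, the same conclusion holds for the runs with this schedule.
\end{itemize}
\end{corollary}

\begin{proof}
By (A3) and \eqref{eq:gronwall}, a positive lower bound for the left side of \eqref{eq:balance} gives a positive lower bound for $\limsup J-J^*$. In (i), the right side equals $c|v_q(\tau_i)|/q>0$.

In (ii), at most $Q(Q+1)/2$ points $s\in(0,1)$ satisfy $qs-\alpha\in\bZ$ for some $q\le Q$. They cut $(0,1)$ into open intervals. If $s$ and $s'$ lie in the same interval, then $\sum_{j<k}(v_{q_j}(s)-v_{q_j}(s'))=(s'-s)(L_k-L_0)$. The right side of \eqref{eq:balance} therefore vanishes at no more than one point of each interval.
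\end{proof}

\subsection{Arbitrary schedules}
Doubling the depth causes no rounding, but then nothing moves a misplaced switch. The next result covers this case and all the intermediate ones.

\begin{theorem}\label{th:any}
For every schedule and every $\alpha$, there is a countable set $\Lambda\subset[0,1]$ with the following property. If (A1) and (A2) hold and a run with this schedule converges to $\bt^*$ in the Skorokhod sense, then $\tau_1,\dots,\tau_r\in\Lambda$.
\end{theorem}

\begin{proof}
Starting from a stage $j$ and an integer $0\le m\le L_j$, iterate the map $m\mapsto m'$ of \eqref{eq:node} along the schedule. Let $\Lambda$ be the set of the limits of $m/L$ obtained in this way, when they exist. It is countable.

Mark the networks of the run so that they are $\e$-close with $\e\to0$. Far enough along the run, every layer of type $i$ is $i$-trapped by Lemma~\ref{lem:trap}(i). Its children are $i$-trapped too: by (iii) in a sweep, and by (i) in a refinement, since the weight is copied. A child of another type would have type $i\pm1$ and lie within $\e+1/L\le\delta$ of the switching time between the two types. Its weight would be within $\kappa_0$ of $\theta^*_{i\pm1}$, contradicting (ii).

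Types are thus eventually inherited. The nodes are then unchanged by sweeps and follow \eqref{eq:node} in refinements. Hence $\tau_i=\lim m_i/L\in\Lambda$.
\end{proof}

\subsection{Averaging instead of copying}
The Galerkin projector of \cite{AM20} suggests a second transfer, in which each new layer receives the mean of the old control over its cell. A layer that straddles a switch then gets an intermediate weight. If the sweeps send this weight to one of the two maximizers, the rounding reappears.

\begin{proposition}\label{prop:average}
Assume (A1) and (A2). Let $\tau=\tau_i$, $1\le i\le r$, and suppose that $\chi=q\tau-\lfloor q\tau\rfloor\ne0$. Put $\xi^-=\theta^*_{i-1}(\tau)$ and $\xi^+=\theta_i^*(\tau)$. Suppose that the sequences
\begin{equation}\label{eq:orbit}
\xi_0=\chi\xi^-+(1-\chi)\xi^+,\qquad\xi_{k+1}\in\cS(w^*(\tau),\xi_k)
\end{equation}
all converge to $\xi^-$, or all converge to $\xi^+$. Then there is no run with averaging and constant increment $q$ which converges to $\bt^*$ in $L^1$ and whose trained networks $\hat\bt^j$ converge to $\bt^*$ in the Skorokhod sense.
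\end{proposition}

\begin{proof}
Suppose that there is one, and that the sequences converge to $\xi^-$; the other case is symmetric. Let $m^j$ be the $i$-th node of $\hat\bt^j$. For large $j$, the point $m^j/L_j$ lies inside the cell of layer $\ell^j=m^j+\lfloor q\tau\rfloor$ of $\bt^{j+1}$. The weights of the layers $\ell^j-1$, $\ell^j$, $\ell^j+1$ tend to $\xi^-$, $\xi_0$, $\xi^+$. By Lemma~\ref{lem:trap}, the two outer layers remain trapped during the sweeps of stage $j+1$. Hence $m^{j+1}\in\{\ell^j,\ell^j+1\}$.

Suppose that $m^{j+1}=\ell^j$ along a subsequence, so that the final weight of layer $\ell^j$ tends to $\xi^+$. We may assume that the number of sweeps is constant or tends to infinity, and that the weight after $k$ sweeps has a limit $\xi_k$ for each relevant $k$. By \eqref{eq:gronwall} and the closedness of the graph of $\cS$, these limits satisfy \eqref{eq:orbit}. If the number of sweeps is constant, some $\xi_k$ equals $\xi^+$. This is excluded because $\cS(w^*(\tau),\xi^+)=\{\xi^+\}$. Otherwise, some $\xi_k$ is within $\kappa_0/2$ of $\xi^-$. The layer is then $(i-1)$-trapped until the end of the stage, contradicting Lemma~\ref{lem:trap}(ii).

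Thus $m^{j+1}=m^j+\lfloor q\tau\rfloor+1$ for all large $j$. Since $m^j/L_j\to\tau$, this makes $q\tau$ an integer, which is a contradiction.
\end{proof}

\section{Convergence with greedy increments}\label{sec:pos}
Fix $Q\ge1$. A run is \emph{greedy} if
\begin{equation}\label{eq:greedy}
q_j\in\argmin_{1\le q\le Q}J(P_q\hat\bt^j)\qquad\text{for all } j .
\end{equation}
One integer must now steer all the switches at once, so we need enough different displacements. Let $\cO_Q$ be the set of $s\in[0,1]^r$ such that, for every $g\in\bR^r\setminus\{0\}$, there is $q\le Q$ with
\[
qs_i-\alpha\notin\bZ\ \text{ for all } i,\qquad\sum_{i=1}^rg_iv_q(s_i)<0 .
\]
Section~\ref{sec:guide} shows that this set is large for $\alpha=1/2$.

\paragraph{Intermediate results:}
The first lemma is a version, with variable steps, of the basic estimate of \cite{LCTE18,LH18}. Its proof is in Appendix~\ref{app}.

\begin{lemma}\label{lem:compare}
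Consider two systems \eqref{eq:net} with the same number of layers, with weights $\theta_\ell$ and $\theta'_\ell$, and with nonnegative steps $h_\ell$ and $h'_\ell$ that each sum to $1$. Let $J,J'$ be their losses, and let $\Delta=\sum_\ell|h'_\ell X(w_\ell,\theta'_\ell)-h_\ell X(w_\ell,\theta_\ell)|$. Then $\max_\ell|w'_\ell-w_\ell|\le C\Delta$ and
\[
\Big|J'-J+\sum_\ell\big(h'_\ell H(w_\ell,\theta'_\ell)-h_\ell H(w_\ell,\theta_\ell)\big)\Big|\le C\Delta^2 .
\]
\end{lemma}

For a sweep, let $A$ be the mean of the gains $\Delta H$ over the layers. By \eqref{eq:S1} and the Cauchy--Schwarz inequality, $\Delta^2\le2A/\rho$. There is therefore $\rho_0$, depending only on the problem, such that for $\rho\ge\rho_0$
\begin{equation}\label{eq:descent}
J(\bt^+)\le J(\bt)-A/2,\qquad\max_\ell|w^+_\ell-w_\ell|\le C\sqrt A .
\end{equation}

For a refinement with $q\le Q\le L$, we view $\bt$ as a system with the weights of $P_q\bt$, in which first children have step $1/L$ and second children have step $0$. Then $\Delta\le C/L$. The state and co-state of each child are thus within $C/L$ of those of its parent. If layer $\ell$ has $n_\ell$ children, we also obtain
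\begin{equation}\label{eq:transfer}
J(P_q\bt)-J(\bt)=-\sum_\ell\Big(\frac{n_\ell}{L+q}-\frac1L\Big)H(w_\ell,\theta_\ell)+O(L^{-2}).
\end{equation}
The absolute values of the coefficients sum to at most $2q/(L+q)$. In particular, the loss changes by $O(1/L)$.

Fix a sufficiently small $\delta_1\le\min(\delta/2,1/(2Q))$. A marked network is \emph{regular} if $1/L$, $\|\bt-\bt^*\|_1$ and all $|m_i/L-\tau_i|$ are at most $\delta_1$, and every layer of type $i$ is $i$-trapped. For a layer $\ell$ of type $i$, put $e_\ell=|\theta_\ell-\vartheta_i(w_\ell)|$ and $G^\ell=G_i(w_\ell,\theta_\ell)$. Let $\bar e$ and $\bar G$ be their means over all layers, and let $\Gm=\max_\ell G^\ell$. By \eqref{eq:gap}, $\bar e^2\le C\bar G$. The jumps of the Hamiltonian form the vector $g\in\bR^r$ given by
\[
g_i=(\cH_i-\cH_{i-1})(w_{m_i}),\qquad1\le i\le r .
\]

\begin{lemma}\label{lem:refine}
Assume (A1) and (A2). For a regular network and $q\le Q$,
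\[
\Big|J(P_q\bt)-J(\bt)-\frac1{L+q}\sum_{i=1}^rg_i\,v_q(m_i/L)\Big|\le\frac CL\Big(\bar e+\Gm+\frac1L\Big).
\]
\end{lemma}

\begin{proof}
If $\ell$ and $\ell+1$ both have type $i$, then \eqref{eq:net} gives
\begin{equation}\label{eq:step}
w_{\ell+1}-w_\ell=\frac1LX(w_\ell,\vartheta_i(w_\ell))+O\Big(\frac{e_\ell+e_{\ell+1}}L+\frac1{L^2}\Big).
\end{equation}
For nearby points $w,w'$, \eqref{eq:gap} gives $H(w',\vartheta_i(w))\le\cH_i(w')$ and $H(w,\vartheta_i(w'))\le\cH_i(w)$. As $\vartheta_i$ is Lipschitz, it follows that
\[
\cH_i(w')-\cH_i(w)=\langle\nabla_wH(w,\vartheta_i(w)),w'-w\rangle+O(|w'-w|^2).
\]
The field $X$ is orthogonal to $\nabla_wH$. By \eqref{eq:step}, $\cH_i(w_\ell)$ therefore varies by $O(\bar e+1/L)$ over the layers of type $i$. With $c_i'=\cH_i(w_{m_i})$, these layers satisfy
\[
H(w_\ell,\theta_\ell)=c_i'+O(\bar e+\Gm+1/L),\qquad\text{and}\qquad c_i'-c_{i-1}'=g_i+O(\bar e+1/L).
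\]
By \eqref{eq:node}, the coefficients in \eqref{eq:transfer} with $\ell<m$ sum to $v_q(m/L)/(L+q)$, and $v_q(0)=v_q(1)=0$. Summation by parts over the types gives the result.
\end{proof}

\begin{lemma}\label{lem:errorbound}
Assume (A1)--(A4). Every regular network satisfies $J(\bt)-J^*\le C(\bar G+|g|^2+1/L)$.
\end{lemma}

\begin{proof}
The point $z=(p_0,m_1/L,\dots,m_r/L)$ is within $C\delta_1$ of $z^*$. Relation \eqref{eq:step} holds at all but $r$ indices, and at those $|w_{\ell+1}-w_\ell|\le C/L$. The discrete Gr\"onwall inequality gives $\max_\ell|w_\ell-w^z(\ell/L)|\le C(\bar e+1/L)$. Since $p_L+\nabla\Psi(u_L)=0$, we get $|\cF(z)|\le C\omega$, where $\omega=|g|+\bar e+1/L$. By (A4) and the Lipschitz dependence of $w^z$ on $z$,
\[
\max_i|m_i/L-\tau_i|+\max_\ell|w_\ell-w^*(\ell/L)|\le C\omega .
\]

We compare $\bt$ with the network $\theta'_\ell=\bt^*(\ell/L)$, for which $J(\bt')\le J^*+C/L$ by \eqref{eq:gronwall}. Let $\ell$ have type $i$. If $\ell/L\in[\tau_i,\tau_{i+1})$, then $|\theta'_\ell-\vartheta_i(w_\ell)|\le C\min(\omega,\delta_1)\le d_0$. Hence
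\[
|\theta'_\ell-\theta_\ell|\le e_\ell+C\omega,\qquad H(w_\ell,\theta'_\ell)\le\cH_i(w_\ell).
\]
There are at most $C\omega L$ other layers. They lie within $C\omega$ of a switching time, where the two arcs give the same value to $H$. They therefore satisfy $H(w_\ell,\theta'_\ell)\le\cH_i(w_\ell)+C\omega$. Lemma~\ref{lem:compare} applies with $\Delta\le C\omega$ and gives $J(\bt)-J(\bt')\le\bar G+C\omega^2$. We conclude using $\bar e^2\le C\bar G$.
\end{proof}

\paragraph{Convergence of greedy runs:}
We can now prove the positive result.

\begin{theorem}\label{th:greedy}
Assume (A1)--(A4), $\rho\ge\rho_0$ and $(\tau_1,\dots,\tau_r)\in\cO_Q$. There is $\e_0>0$ such that every greedy run whose first network is $\e_0$-close to $\bt^*$ and has depth at least $1/\e_0$ converges to $\bt^*$ in the Skorokhod sense. Along the run,
\[
|J(\bt)-J^*|=O(1/L),
\]
with a constant that may depend on $L_0$. If $r=0$, the same holds for arbitrary increments in $\{1,\dots,Q\}$.
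\end{theorem}

\begin{proof}
We mark the networks of the run by letting children inherit their types. By compactness of the unit sphere and continuity of the relevant $v_q$ at the points $\tau_i$, we may take $\delta_1$ so small that regular networks satisfy
\begin{equation}\label{eq:span}
\min_{q\le Q}\sum_ig_iv_q(m_i/L)\le-c|g| .
\end{equation}
For a regular network, put $D=\bar G+\Gm^2$ and $E=J-J^*+\beta\Gm^2$, where $\beta>0$ is chosen below. In Steps 1 and 2 we suppose that the networks involved are regular.

\emph{Step 1: a sweep.} Lemma~\ref{lem:contract} and \eqref{eq:descent} give $A\ge c_0\bar G$ and $\Gm^+\le(1-c_0)\Gm+C\sqrt A$. By convexity, $(\Gm^+)^2\le(1-c_0)\Gm^2+CA$. For small $\beta$, we obtain
\begin{equation}\label{eq:sweepE}
E^+\le E-A/4-\beta c_0\Gm^2\le E-cD .
\end{equation}

\emph{Step 2: a refinement and the next sweep.} Let unprimed quantities refer to $\hat\bt^j$ and primed ones to $\bt^{j+1}$. The values $e_\ell$ and $G^\ell$ of a layer differ from those of its children by $O(1/L)$. Every layer has a child and $L_{j+1}\le2L$, so
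\[
\Gm'\le\Gm+C/L,\qquad\bar e+\Gm\le C(\sqrt{D'}+1/L),\qquad D\le C(D'+1/L).
\]
Lemma~\ref{lem:refine}, \eqref{eq:greedy} and \eqref{eq:span} then give
\begin{equation}\label{eq:refineE}
E'\le E-\frac{c|g|}L+\frac{C\sqrt{D'}}L+\frac C{L^2}.
\end{equation}
This is the only use of \eqref{eq:greedy}, and for $r=0$ it holds for every $q\le Q$. By \eqref{eq:sweepE}, the next sweep subtracts at least $cD'$. Young's inequality gives $(C+1)\sqrt{D'}/L\le cD'+O(L^{-2})$. After this sweep, and after the remaining sweeps of stage $j+1$, the new value of $E$ is therefore at most
\[
E-\frac cL\big(|g|+\sqrt{D'}\big)+\frac C{L^2}.
\]
On the other hand, Lemma~\ref{lem:errorbound} gives $E\le C(|g|+\sqrt{D'})^2+C_1/L$ for some constant $C_1$. With $E_j=E(\hat\bt^j)$ and $Z_j=\max(E_j-C_1/L_j,0)$, we conclude that
\begin{equation}\label{eq:rec}
E_{j+1}\le E_j-\frac{c\sqrt{Z_j}}{L_j}+\frac C{L_j^2}.
\end{equation}

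\emph{Step 3: all networks are regular.} For small $\e_0$, the first network is regular by Lemma~\ref{lem:trap}(i), and it has $E\le C\e_0$. Suppose that all networks up to a given one are regular. Since $\sum_jL_j^{-2}\le2\e_0$, Steps 1 and 2 show that they all have $E\le C\e_0$. By \eqref{eq:descent} and \eqref{eq:transfer}, the next network has $J\le J^*+C\e_0$.

By (A3) and \eqref{eq:gronwall}, the current and the next network are within $\e_1$ of $\bt^*$ in $L^1$, where $\e_1\to0$ as $\e_0\to0$. In a regular network, Lemma~\ref{lem:trap}(ii) gives $|\bt-\bt^*|>\kappa_0$ between $m_i/L$ and $\tau_i$, whence
\begin{equation}\label{eq:nodes}
|m_i/L-\tau_i|\le\|\bt-\bt^*\|_1/\kappa_0 .
\end{equation}
By \eqref{eq:node}, the next network thus has $|m_i/L-\tau_i|\le\e_1/\kappa_0+\e_0$. For small $\e_0$, it satisfies the bounds in the definition of regularity. Its layers are trapped by Lemma~\ref{lem:trap}(iii), applied from the start of the run. Hence it is regular.

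\emph{Step 4: the rate.} As $Z_j\le C\e_0$, we have $c\sqrt{Z_j}\ge2QZ_j$ for small $\e_0$. Since $1/L_{j+1}\ge1/L_j-Q/L_j^2$, \eqref{eq:rec} yields
\[
Z_{j+1}\le\Big(1-\frac{2Q}{L_j}\Big)Z_j+\frac{C_2}{L_j^2}.
\]
By induction, $Z_j\le M/L_j$ with $M=\max(C_2/Q,L_0Z_0)$. Together with \eqref{eq:sweepE} and \eqref{eq:refineE}, this bounds $E$ from above by $O(1/L)$ along the whole run. Since $J\ge J^*-C/L$, we get $|J-J^*|+\Gm^2=O(1/L)$.

Now (A3) gives convergence in $L^1$, and \eqref{eq:nodes} gives convergence of the nodes. Finally $\max_\ell e_\ell\to0$ by \eqref{eq:gap}. With \eqref{eq:gronwall}, this proves convergence in the Skorokhod sense.
\end{proof}

We add some comments on how the results fit together.
\begin{itemize}
\item Under (A1)--(A4) and $\rho\ge\rho_0$, a constant increment $q$ converges locally if $\bt^*$ has no switch. For $\alpha=1/2$, it converges to $\bt^*$ from no initialization if $\bt^*$ has a switch outside $\frac1{2q}\bZ$.
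\item The gap in Corollary~\ref{cor:gap} is not a transient increase after each refinement. If $\rho\ge\rho_0$, then \eqref{eq:descent} and \eqref{eq:transfer} show that the upper limit of $J$ along the run equals that of $J(\hat\bt^j)$.
\item Theorem~\ref{th:balance} also applies to the runs of Theorem~\ref{th:greedy}. If $\alpha=1/2$ and $\tau_i$ is irrational, it gives $\sum_{j<k}v_{q_j}(\tau_i)=o(L_k)$. The greedy increments are then not eventually periodic.
\end{itemize}

\section{Guidelines for the number of candidates}\label{sec:guide}
Rule \eqref{eq:greedy} costs $Q$ independent forward propagations per refinement and no additional maximization. The value $\alpha=0$ should be avoided: it gives $v_q\ge0$, so nodes can only move forwards. We take $\alpha=1/2$. Then $v_q(s)=v(qs)$, where $v$ is $1$-periodic and $v(t)=-t$ on $(-1/2,1/2]$.

A single switch $\tau\ne1/2$ belongs to $\cO_Q$ as soon as $Q>1/(2\min(\tau,1-\tau))$. Indeed, for $\tau<1/2$ the increments $1$ and $\lfloor1/(2\tau)\rfloor+1$ give opposite signs, and the case $\tau>1/2$ is symmetric. With several switches there are arithmetic exceptions. For instance, $v(q/7)+v(2q/7)+v(4q/7)=0$ for every $q$, so $(1/7,2/7,4/7)$ belongs to no $\cO_Q$. Such exceptions are rare.

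\begin{proposition}\label{prop:measure}
For $\alpha=1/2$, the set $[0,1]^r\setminus\cO_Q$ has measure at most $Cr^2/Q$, where $C$ is an absolute constant. In particular, almost every point belongs to $\cO_Q$ for all large $Q$.
\end{proposition}

\begin{proof}
Draw $s$ uniformly in $[0,1]^r$, and put
\[
V_q=(v(qs_i))_{i\le r},\qquad\mu=\frac1Q\sum_{q\le Q}V_q,\qquad W=\frac1Q\sum_{q\le Q}V_qV_q^{T}-\frac1{12}I .
\]
Let $\varphi$ be $v$ or $v^2-1/12$. It has mean zero and Fourier coefficients $|\hat\varphi(k)|\le1/|k|$. As in Franel's classical computation \cite{Fr24}, Parseval's identity gives
\[
\Big|\int_0^1\varphi(qt)\varphi(q't)\,dt\Big|\le\sum_{kq=k'q'\ne0}\frac1{|kk'|}=\frac{\pi^2}3\frac{\gcd(q,q')^2}{qq'} .
\]
The sum of the right side over $q,q'\le Q$ is at most $C\sum_{d\le Q}(1+\log(Q/d))^2\le CQ$. The entries of $\mu$ and the diagonal entries of $W$ thus have mean square at most $C/Q$. An off-diagonal entry has mean square $Q^{-2}\sum_{q,q'}(\int_0^1v(qt)v(q't)\,dt)^2$, which is also at most $C/Q$. With the Frobenius norm, $\mathbb E(\|W\|^2+r|\mu|^2)\le Cr^2/Q$.

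If $s\notin\cO_Q$ has irrational coordinates, there is a unit vector $g$ with $0\le g\cdot V_q\le\sqrt r/2$ for all $q\le Q$. Then
\[
\frac1{12}-\|W\|\le\frac1Q\sum_{q\le Q}(g\cdot V_q)^2\le\frac{\sqrt r}2|\mu| .
\]
By Markov's inequality, this has probability at most $Cr^2/Q$.
\end{proof}

\section{An example with the hyperbolic tangent}\label{sec:ex}
We take $n=1$, $N=3$ and a horizon $T$, which we absorb in the dynamics:
\[
f(u,\theta)=T\tanh(au+b),\qquad\theta=(a,b)\in[-1,1]^2,\qquad\Phi(u,y)=\tfrac12(u-y)^2,\qquad R=0 .
\]
Let $\xi^\pm=(\pm1,1)$, and let $\bt^{(s)}$ be the control equal to $\xi^-$ on $[0,s)$ and to $\xi^+$ on $[s,1]$.

\begin{proposition}\label{prop:example}
Let $x=(-1,0,1)$. For every small enough $T>0$ and every $\tau\in(0,1)$, there are labels $y$ for which (A1)--(A4) hold with $r=1$ and $\bt^*=\bt^{(\tau)}$. The same holds for all data near $(x,y)$, with a switching time which is a smooth function of the data with nonzero gradient.
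\end{proposition}

The countable sets of exceptional switching times in Corollary~\ref{cor:gap} and Theorem~\ref{th:any} thus correspond to null sets of data in this neighborhood.

We use three standard facts on relaxed controls, that is, controls whose values are probability measures on $\Theta$ \cite{Wa72}. Under (A1), every minimizing sequence has a subsequence converging, as Young measures, to an optimal relaxed control. An optimal relaxed control is supported, for almost every $t$, on the maximizers of $H(w(t),\cdot)$. If the limit is an ordinary control, the convergence holds in $L^1$.

\begin{proof}
\emph{The Hamiltonian.} We have $H=\frac T3\mathsf h$, with $\mathsf h=\sum_\nu p^\nu\tanh(au^\nu+b)$. Let $\bar p=(-1,5,-1)$. At $(u,p)=(x,\bar p)$,
\[
\mathsf h=5\tanh b-\tanh(b-a)-\tanh(b+a),\qquad\partial_b\mathsf h\ge5\sech^21-2>0 .
\]
On the edge $b=1$, we have $\mathsf h=5\tanh1-2\sinh2/(\cosh2+\cosh2a)$, whose derivative has the sign of $a$. So the maximizers are the vertices $\xi^\pm$, and both partial derivatives point strictly outwards there.

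Put $f_\pm(u)=\tanh(1\pm u)$ and $B(u,p)=\sum_\nu p^\nu(f_+'f_--f_-'f_+)(u^\nu)$. Then
\[
B(x,\bar p)=10\sech^21\,\tanh1-2\tanh2>1 .
\]
There is thus a neighborhood $\mathcal N$ of $(x,\bar p)$ on which $B>0$, all maximizers of $\mathsf h$ belong to $\{\xi^-,\xi^+\}$, and
\begin{equation}\label{eq:sharp}
\nabla_\theta\mathsf h\cdot(\xi^\pm-\theta)\ge c|\xi^\pm-\theta|\qquad\text{for $\theta\in\Theta$ near }\xi^\pm .
\end{equation}

\emph{The labels.} Let $U(s)$ be the final state of $\bt^{(s)}$. Uniformly in $s$,
\[
U=x+O(T),\qquad U'=T(\zeta+O(T)),\qquad U''=O(T^2),\qquad\zeta=(\tanh2,0,-\tanh2).
\]
Let $\tilde p$ be the projection of $\bar p$ on $U'(\tau)^\perp$. Since $\bar p\perp\zeta$, we have $\tilde p=\bar p+O(T)$. Set $y=U(\tau)+\lambda\tilde p$, where we first fix a small $\lambda>0$ and then take $T$ small. The function $V(s)=\cJ(\bt^{(s)})=\frac12|U(s)-y|^2$ satisfies
\[
V'(\tau)=0,\qquad V''=T^2\big(|\zeta|^2+O(\lambda+T)\big)>0 .
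\]
Every relaxed control and every network has $u=x+O(T)$ and $p=\lambda\bar p+O(T)$. Hence $(u,p/\lambda)\in\mathcal N$.

\emph{Conditions (A2) and (A3).} An optimal relaxed control is supported on $\{\xi^-,\xi^+\}$. Along any such control, direct differentiation gives
\[
\frac d{dt}\big(H(w,\xi^+)-H(w,\xi^-)\big)=\frac{T^2}3B(w)>0 .
\]
The optimal control is therefore $\bt^{(s)}$ for some $s\in[0,1]$. Along this control, $V'(s)=H(w(s),\xi^+)-H(w(s),\xi^-)$. As $\tau$ is the only minimizer of $V$, we have $s=\tau$. This proves (A3). Together with \eqref{eq:sharp}, it also gives (A2) with the constant maps $\vartheta_0=\xi^-$ and $\vartheta_1=\xi^+$. Part (b) holds because $\zeta\ne0$.

\emph{Condition (A4).} For $z=(p^0,s)$, the function $u^z$ is the state of $\bt^{(s)}$, and $p^z$ solves the same linear equation as its co-state $p^{(s)}$. The difference $p^z(1)-p^{(s)}(1)$ is the first component of $\cF(z)$, so $\sup|p^z-p^{(s)}|\le C|\cF(z)|$. The second component then gives $|V'(s)|\le C|\cF(z)|$. It follows that $|s-\tau|\le C|\cF(z)|$, and hence $|p^0-p^*(0)|\le C|\cF(z)|$.

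The strict inequalities used above persist under small changes of $(x,y)$. By the implicit function theorem, the zero of $V'$ is smooth in the data, and its gradient in $y$ is $U'(\tau)/V''(\tau)\ne0$.
\end{proof}

Some runs of this example are explicit. By \eqref{eq:sharp}, the points $\xi^\pm$ are strict local maximizers of $H$. Away from $\xi^\pm$, the quantity $|F(u,\xi)-F(u,\xi^\pm)|$ is bounded below, because the values of $\tanh(au+b)$ at two points determine $(a,b)$. For large $\rho$, E-MSA therefore leaves unchanged every network with weights in $\{\xi^-,\xi^+\}$.

Start from $\bt^{(m/L_0)}$ with a constant increment $q$, and put $k=\lceil qm/L_0-\alpha\rceil$. The set $\{s:\lceil qs-\alpha\rceil=k\}$ is an interval containing $m/L_0$ and $k/q$. By \eqref{eq:node} and induction, the switch of $\bt^j$ lies at
\[
\frac{m+jk}{L_0+jq}=\frac kq+\frac{L_0}{L_j}\Big(\frac m{L_0}-\frac kq\Big).
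\]
Take $\tau=0.34$, $\alpha=1/2$ and $q=10$, and start from the exact optimal control with a million layers. The switch is at $0.32$ when the depth has doubled, and the loss tends to $V(0.3)>J^*$. On the other hand, $0.34\in\cO_2$. For deep enough starts near the optimum, choosing greedily between one and two new layers therefore gives convergence to $J^*$.

\section{Conclusion}\label{sec:concl}
The number of layers added at each refinement is part of the optimization method. When the optimal control switches between separated maximizers, the sweeps adjust the weights between the switches, while the increments determine where the switches go. A schedule chosen in advance leads to the right positions only in exceptional cases. Choosing each increment from the loss restores local convergence at the order of the Euler scheme for almost all positions.

\appendix
\section{Proof of Lemma~\ref{lem:compare}}\label{app}
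The steps are nonnegative and sum to $1$, so the states and co-states of both systems are uniformly bounded. Write $\delta u_\ell=u'_\ell-u_\ell$ and $\delta p_\ell=p'_\ell-p_\ell$, and let $\Delta_\ell$ be the $\ell$-th term of $\Delta$. Subtracting the two copies of \eqref{eq:net} gives
\begin{align*}
|\delta u_{\ell+1}|&\le(1+Ch'_\ell)|\delta u_\ell|+\Delta_\ell,&\delta u_0&=0,\\
|\delta p_\ell|&\le(1+Ch'_\ell)|\delta p_{\ell+1}|+Ch'_\ell|\delta u_\ell|+\Delta_\ell,&|\delta p_L|&\le C|\delta u_L| .
\end{align*}
The discrete Gr\"onwall inequality, applied forwards and then backwards, proves the first claim.

Next, the equations \eqref{eq:net} and a Taylor expansion in $u$ give
\begin{align*}
&\langle p_{\ell+1},\delta u_{\ell+1}\rangle-\langle p_\ell,\delta u_\ell\rangle-h'_\ell R(\theta'_\ell)+h_\ell R(\theta_\ell)\\
&\quad=h'_\ell H((u'_\ell,p_{\ell+1}),\theta'_\ell)-h_\ell H(w_\ell,\theta_\ell)-h_\ell\langle\nabla_uH(w_\ell,\theta_\ell),\delta u_\ell\rangle\\
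&\quad=h'_\ell H(w_\ell,\theta'_\ell)-h_\ell H(w_\ell,\theta_\ell)+O\big(\Delta_\ell|\delta u_\ell|+h'_\ell|\delta u_\ell|^2\big).
\end{align*}
We sum over $\ell$. The error terms add up to $O(\Delta^2)$. Since $\langle p_L,\delta u_L\rangle=\Psi(u_L)-\Psi(u'_L)+O(\Delta^2)$, the left sides add up to $J-J'+O(\Delta^2)$. This proves the second claim. \qed

\end{document}
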